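# Sharp limits on dissipation in the nonsmooth Herglotz principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth Herglotz principle of López-Gordón, Colombo and de León derives friction and impacts from a single action-dependent Lagrangian. We bound the energy that it can dissipate in a compact domain. We consider convex superlinear Lagrangians that are nonincreasing in the action and satisfy a growth condition. If such a Lagrangian is independent of the action over an open set, then a set of trajectories of positive measure keeps a positive energy forever. For the billiards $\frac12|v|^2-\gamma(q)z^\beta$, $\beta=1,2$, started at zero action, the bound becomes an identity that depends on $\gamma\ge0$ only through the volume of its zero set. A second bound comes from symplectic non-squeezing, and we match it by a construction. Take a smooth, centrally symmetric convex table of inradius $R$, and the Lagrangians as above that equal $\frac12|v|^2$ at zero action and over a concentric ball of radius $r<R$. The infimum over these Lagrangians of the worst-case fraction of energy retained, grazing trajectories included, is exactly $(r/R)^2$.

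## I. Introduction

In the Herglotz principle the Lagrangian depends on the action $z$, and this dependence produces dissipation [1]. López-Gordón, Colombo and de León [2], building on [3], extended the principle to curves with impacts (see also [4]). Friction and collisions then follow from one function $L(q,v,z)$, with no external force or impact map. Their case study is the billiard with $L=\frac12|v|^2-\gamma z$. For constant $\gamma>0$, every trajectory loses all its energy.

In many mechanical systems, however, friction acts on only part of the configuration space. An example is a table with a lossy strip along its wall. For the drag equation $\ddot q=-\gamma(q)\dot q$, such a strip is enough to bring the ball to rest. It is natural to ask whether the principle of [2] can reproduce this, possibly with a cleverly chosen Lagrangian on the strip.

We show that it cannot, within a broad class of convex dissipative Lagrangians that are left unchanged on the frictionless set $G$. We also quantify the failure for a table $C\subset\mathbb R^n$ and Lagrangians that are free at the initial action $z=0$.

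- For a natural distribution of initial data with energy above $E$, the limiting energy exceeds $E$ with probability at least $|G|/|C|$. Equality holds for $\frac12|v|^2-\gamma(q)z$ with $G=\{\gamma=0\}$, however strong or weak the friction.
- For a class of star-shaped coefficients $\gamma$, every sufficiently fast trajectory keeps a fixed fraction of its energy. The frictional region ends up acting as an elastic wall.
- If $G$ contains a ball of radius $r$ and $C$ lies in a slab of width $2R$, the worst-case fraction of energy retained is at least $(r/R)^2$, however small $|G|/|C|$ is. Grazing trajectories are counted here. The bound is optimal for concentric balls in centrally symmetric convex tables.

Our starting point is the invariant measure of contact Hamiltonian flows found by Bravetti and Tapias [5], and its interpretation through Reeb dynamics in [6]. Invariant forms for systems with impacts are studied in [7]. The Carnot theorem of [8] accounts for the energy exchanged at an impulsive constraint, whereas we bound the loss over the whole motion. The long-time theory in [9] concerns strictly monotone dependence on the action, so it has no frictionless region. Coefficients that vanish somewhere appear in [10], for a different question about Hamilton–Jacobi equations. For Hamiltonian systems, the idea that non-squeezing [11] limits energy extraction beyond Liouville's theorem appears in [12]. We know of no earlier bounds of the present kind for Herglotz systems, with or without impacts.

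Section II proves the general bound in measure. Section III applies it to billiards with localized friction. Section IV relates dissipation to symplectic embeddings, and Section V treats the worst-case problem. Open questions are listed in Section VI.

## II. Residual energy for nonsmooth action-dependent Lagrangians

### A. Herglotz equations with impacts

Let $C\subset\mathbb R^n$ be a compact domain with smooth boundary, called the wall. Write $C=\{h\le0\}$, where $h$ is smooth, $C_1=\{h\le1\}$ is compact, and $\nabla h\ne0$ on $\{0\le h\le1\}$. The subscripts $q,v,p,z$ denote partial derivatives. The energy of a Lagrangian $L$ is $E_L=v\cdot L_v-L$.

**Definition 1.** A smooth Lagrangian $L\colon T\mathbb R^n\times\mathbb R\to\mathbb R$ is *dissipative* if:

- (D1) $L_{vv}$ is positive definite, and $L/|v|\to\infty$ as $|v|\to\infty$, locally uniformly in $(q,z)$;
- (D2) $L_z\le0$ for $z\ge0$;
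- (D3) for each $E$, the function $L$ is bounded above on $\{q\in C_1,\ z\ge0,\ E_L\le E\}$.

Condition (D3) prevents the action from blowing up in finite time. It holds for $L=\frac12|v|^2-V(q,z)$ whenever $V\ge0$ for $z\ge0$, since then $L\le E_L$.

By (D1), the Legendre transform $p=L_v$ is a diffeomorphism. The Hamiltonian $H=E_L$ is superlinear in $p$, with $H_{pp}$ positive definite and $H_z=-L_z$. We also regard $L=p\cdot H_p-H$ as a function of $(q,p,z)$. The Herglotz equations define a vector field $X$:
$$
\dot q=H_p,\qquad \dot p=-H_q-pH_z,\qquad \dot z=L. \tag{1}
$$
They imply $\dot H=-H_zH$. The impact conditions of [2, Theorem 1] say that $q$, $z$ and $H$ are continuous and that the jump of $p$ is a multiple of $\nabla h$.

A state on the wall is *incoming*, *grazing* or *outgoing* according as $\nabla h\cdot H_p$ is positive, zero or negative. The function $s\mapsto H(q,p-s\nabla h,z)$ is coercive and has positive second derivative. Hence the impact conditions define a diffeomorphism $\Delta$ from incoming to outgoing states.

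A *regular trajectory* consists of arcs of (1) in $C$ joined by $\Delta$, with no grazing and no accumulation of impacts in finite time. To include grazing and sliding along the wall we use the usual weak formulation (compare [13], [14]).

**Definition 2.** A *trajectory* is a curve $(q,p,z)$ with $q\in C$ that has the following properties. The functions $q$, $z$ and $H(q,p,z)$ are locally Lipschitz in time. The function $p$ is right-continuous and locally of bounded variation. Finally,
$$
\begin{gathered}
\dot q=H_p,\qquad \dot z=L,\qquad \dot H=-H_zH\quad\text{a.e.},\\
dp=-(H_q+pH_z)\,dt-\nabla h\,d\lambda ,
\end{gathered}\tag{2}
$$
for a measure $\lambda\ge0$ supported on the times at which $q\in\partial C$.

Regular trajectories are trajectories, and every jump of a trajectory obeys the impact conditions of [2]. All motions below start at $z(0)=0$. We write $E_0$ for the initial energy and $E_\infty$ for the limit of the energy as $t\to\infty$.

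### B. Invariant measure in the presence of impacts

On $\{H>0\}$, the form $\alpha=(p\,dq-dz)/H$ satisfies
$$
\alpha(X)=1,\qquad \iota_Xd\alpha=0
$$
by [6, Theorem 3.1]. Thus $X$ preserves the measure
$$
d\mu=\tfrac1{n!}\,|\alpha\wedge(d\alpha)^n|=H^{-n-1}\,dq\,dp\,dz .
$$
The *flux* of $\mu$ through a hypersurface is $|(d\alpha)^n|/n!$. The impact conditions show that $\Delta$ preserves the restriction of $\alpha$ to $\{h=0\}$.

For $c\ge0$ let
$$
\Sigma_c^\pm=\{q\in\operatorname{int}C,\ z=c,\ H>0,\ \pm L>0\},\qquad \Sigma=\Sigma_0^+ .
$$
The flux through these sections is
$$
d\nu=|L|\,H^{-n-1}\,dq\,dp .
$$
For $x\in\Sigma$, let $\Phi_t(x)$ be the regular trajectory starting at $x$. Let $\tau(x)\in(0,\infty]$ be the supremum of the times $t$ such that it exists on $[0,t]$ and has $z>0$ on $(0,t]$.

**Lemma 1.** *Let $L$ be dissipative.*

1. *For every measurable $F\ge0$,*
$$
\int_\Sigma\int_0^{\tau(x)}F(\Phi_t(x))\,dt\,d\nu\le\int_{\{q\in C,\ z>0,\ H>0\}}F\,d\mu .
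$$
2. *For almost every $x$ with $\tau(x)<\infty$, the trajectory is regular on $[0,\tau(x)]$ and ends on $\Sigma_0^-$.*
3. *Fix $c>0$. Almost every trajectory that reaches $z=c$ before time $\tau$ does so for the first time on $\Sigma_c^+$.*

*The arrival maps in parts 2 and 3 are injective and preserve $\nu$.*

*Proof.* For $k\ge0$, let $U_k\subset\Sigma\times(0,\infty)$ consist of the pairs $(x,t)$ with two properties:

- the first $k$ contacts of the trajectory of $x$ with the wall are transversal and occur before $t$;
- the arc of (1) that follows them, continued through the wall if necessary, exists up to time $t$.

Call the endpoint $\Phi^k(x,t)$. The set $U_k$ is open and $\Phi^k$ is smooth. Flowing for a variable time $\theta$ adds $d\theta$ to the pull-back of $\alpha$, and $\Delta$ leaves it unchanged. Therefore
$$
(\Phi^k)^*\alpha=\alpha|_\Sigma+dt .
$$
So $\Phi^k$ is a local diffeomorphism that pulls $\mu$ back to $\nu\otimes dt$. For the same reason, passage maps between transversal hypersurfaces preserve the flux.

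A regular trajectory can be followed backwards in only one way until it meets $z=0$. Hence $(x,t)\mapsto\Phi_t(x)$ is injective on $\{0<t<\tau(x)\}$, and the arrival maps are injective too. This proves part 1 and the last assertion.

Fix $c\ge0$. The grazing states form a submanifold of codimension two, because $H_{pp}\nabla h\neq0$. The set $\{h=0,\ z=c\}$ also has codimension two. Their preimages in $U_k$ have dimension $2n-1$, so they project to null subsets of $\Sigma$. The preimage of $\{z=c\}$ is a hypersurface of $U_k$, and its points with $L=0$ are critical points of its projection to $\Sigma$. By Sard's theorem, these also project to a null set. This proves part 3.

Suppose that $\tau(x)<\infty$. On $[0,\tau(x))$ the energy does not increase. So $z$ is bounded by (D3), and $p$ is bounded by (D1) and (D2). The equation $\dot H=-H_zH$ then keeps $H$ away from zero. Thus the trajectory stays in a compact subset of $\{H>0\}$. If it has finitely many impacts, it extends to time $\tau(x)$, where it either grazes the wall or has $z=0$. Outside the null sets above, it ends on $\Sigma_0^-$.

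It remains to discard accumulating impacts, which we do by the classical recurrence argument for billiards [15]. Let $\mathcal K\subset\{H>0\}$ be compact. Consider the outgoing states in $\mathcal K$ whose iterates under the next-impact map are all defined and lie in $\mathcal K$. This set has finite flux, and the map sends it injectively into itself, preserving the flux. By Poincaré's theorem, almost every one of its points is recurrent.

The flight time is bounded below near any outgoing state, so the flight times of a recurrent state have infinite sum. Exhausting $\{H>0\}$ by compact sets and pulling back by the first-impact map proves part 2. ∎

### C. A lower bound for the residual energy

Put $H_0(q,p)=H(q,p,0)$ and $H_\infty(q,p)=\sup_{z\ge0}H(q,p,z)$, which may be infinite. For $s>0$ define
$$
\mathcal V_0(s)=s^{-n}\operatorname{vol}\{q\in C,\ H_0\le s\},\qquad
\mathcal V_\infty(s)=s^{-n}\operatorname{vol}\{q\in C,\ H_\infty\le s\}.
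$$

**Theorem 2 (Residual energy).** *For every dissipative Lagrangian and every $E>0$,*
$$
\nu\{x\in\Sigma:\ \tau(x)=\infty,\ E_\infty(x)>E\}\ \ge\ \mathcal V_\infty(E). \tag{3}
$$

*Proof.* We compare the flux that enters $\{z>0,\ H>E\}$ with the flux that can leave it.

In each fibre over $z=0$ we have $\operatorname{div}_p(pH^{-n})=-nLH^{-n-1}$. For $0<s<S$, the divergence theorem gives
$$
\int_{\{q\in C,\ s<H_0\le S\}}LH^{-n-1}\,dq\,dp=\mathcal V_0(s)-\mathcal V_0(S).
$$
Superlinearity of $H_0$ gives $\mathcal V_0(S)\to0$ as $S\to\infty$. The set $\{q\in C,\ z=0,\ L<0\}$ is bounded. Hence both terms on the left below are finite, and
$$
\nu(\Sigma\cap\{H>s\})-\nu(\Sigma_0^-\cap\{H>s\})=\mathcal V_0(s). \tag{4}
$$

Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,E]$ and $\phi=1$ on $[E+\delta,\infty)$. Integrating (4) against $\phi'$ yields
$$
\int_\Sigma\phi(H)\,d\nu-\int_{\Sigma_0^-}\phi(H)\,d\nu=\int\phi'\,\mathcal V_0\,ds. \tag{5}
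$$

Let $e(x)$ be the limit of the energy as $t\uparrow\tau(x)$. Apply part 1 of Lemma 1 to $F=\phi'(H)HH_z$. This function is nonnegative for $z\ge0$ and equals $-\frac d{dt}\phi(H)$ along trajectories. We obtain
$$
\begin{aligned}
\int_\Sigma\big(\phi(H)-\phi(e)\big)\,d\nu
&\le\int_{C\times\mathbb R^n}\int_0^\infty\phi'(H)H^{-n}H_z\,dz\,dq\,dp\\
&=\int_{C\times\mathbb R^n}\int_{H_0}^{H_\infty}\phi'(s)s^{-n}\,ds\,dq\,dp\\
&=\int\phi'\,(\mathcal V_0-\mathcal V_\infty)\,ds .
\end{aligned}\tag{6}
$$
Part 2 of Lemma 1 gives
$$
\int_{\{\tau<\infty\}}\phi(e)\,d\nu\le\int_{\Sigma_0^-}\phi(H)\,d\nu. \tag{7}
$$
Subtracting (6) and (7) from (5), we find
$$
\int_{\{\tau=\infty\}}\phi(E_\infty)\,d\nu\ge\int\phi'\,\mathcal V_\infty\,ds\ge\Big(\frac E{E+\delta}\Big)^n\mathcal V_\infty(E).
$$
The left-hand side is at most the measure in (3). Let $\delta\to0$. ∎

**Remark 1.** If $L$ is independent of $z$ over a nonempty open subset of $C$, then $\mathcal V_\infty(E)>0$ for all large $E$. No dissipative choice of $L$ on the rest of $C$ can then remove all the energy from almost every trajectory.

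## III. Case study: billiard with localized dissipation

For a closed set $G\subset C$, let $\mathcal L(G)$ be the class of dissipative Lagrangians that equal $\frac12|v|^2$ on both
$$
\{q\in C,\ z=0\}\quad\text{and}\quad\{q\in G,\ z\ge0\}.
$$
The main examples are
$$
L=\tfrac12|v|^2-\gamma(q)z^\beta,\qquad\beta\in\{1,2\}, \tag{8}
$$
with $\gamma\ge0$ smooth and zero on $G$. The billiard of [2] has $\beta=1$ and $\gamma$ constant.

Let $L\in\mathcal L(G)$ and write $K=\frac12|p|^2$. At $z=0$ we have $L=H=K$. So a trajectory with $E_0>0$ has $z>0$ for all $t>0$, and its energy does not increase. Moreover, $\Sigma_0^-$ is empty. By Lemma 1, almost every initial state has a regular trajectory defined for all $t\ge0$.

On $\Sigma$ we have $d\nu=K^{-n}dq\,dp$. If $\omega_n$ is the volume of the unit ball, (4) gives
$$
\nu\{E_0>E\}=\omega_n\,|C|\,(2/E)^{n/2}. \tag{9}
$$
Let $\mathbb P_E$ be the normalized restriction of $\nu$ to $\{E_0>E\}$. Under $\mathbb P_E$, the initial position, direction and energy are independent. The first two are uniform, and
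$$
\mathbb P_E(E_0>sE)=s^{-n/2}\qquad(s\ge1). \tag{10}
$$

**Theorem 3 (Volume law).** *Let $E>0$. Every $L\in\mathcal L(G)$ satisfies*
$$
\mathbb P_E(E_\infty>E)\ge\frac{|G|}{|C|}. \tag{11}
$$
*If $L$ has the form (8) and $G=\{q\in C:\gamma(q)=0\}$, then the following also hold.*

1. *Along every trajectory with $E_\infty>0$, we have $z/t\to E_\infty$ and $\operatorname{dist}(q,G)\to0$. The time average of the kinetic energy tends to $E_\infty$.*
2. *Equality holds in (11).*
3. *If $\beta=2$, then at each fixed initial speed the mean of $(E_\infty/E_0)^{n/2}$ over initial positions and directions is $|G|/|C|$.*

*Proof.* Over $G$ we have $H_\infty=K$, so $\mathcal V_\infty(E)\ge\omega_n|G|(2/E)^{n/2}$. Theorem 2 and (9) give (11).

*Part 1.* Put $V=\gamma z^\beta$. Since $\dot z=H-2V\le E_0$, we have $z\le E_0t$. Hence
$$
\log\frac{E_0}{E_\infty}=\int_0^\infty\frac{\beta V}{z}\,dt\ge\frac{\beta}{E_0}\int_0^\infty\frac Vt\,dt .
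$$
The last integral is therefore finite, and dominated convergence gives $T^{-1}\int_0^TV\,dt\to0$. So the time averages of $K=H-V$ and of $\dot z=H-2V$ tend to $E_\infty$. Finally, $\gamma(q)\le E_0z^{-\beta}\to0$, and $C$ is compact.

*Part 2.* By part 1, a trajectory with $E_\infty>E$ reaches every level $z=c>0$. Part 3 of Lemma 1 gives
$$
\nu\{E_\infty>E\}\le\nu(\Sigma_c^+\cap\{H>E\}).
$$
The portion of the right-hand side lying over $G$ equals $\omega_n|G|(2/E)^{n/2}$. Over $C\setminus G$, the conditions $L>0$ and $H>E$ imply $K>\gamma(q)c^\beta$ and $K>E/2$. The density of $\nu$ there is at most $K^{-n}$, which is integrable on $\{K>E/2\}$. This portion tends to zero as $c\to\infty$, by dominated convergence.

*Part 3.* For $\beta=2$ and $a>0$, the change $(q(t),z(t))\mapsto(q(at),az(at))$ maps regular trajectories to regular trajectories and multiplies the energy by $a^2$. Thus $\theta=E_\infty/E_0$ depends only on the initial position and direction. By (10), $\mathbb P_E(\theta E_0>E)$ is the mean of $\theta^{n/2}$. Now apply part 2. ∎

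In the plane, part 3 says that the mean fraction of energy retained is the frictionless fraction of the area. Like Jarzynski's equality [16], this identity comes from an invariant measure and needs no assumption of slowness or ergodicity.

**Remark 2.** For the drag equation $\ddot q=-\gamma(q)\dot q$, the ball follows an ordinary billiard path and loses speed $\gamma$ per unit length. If $\gamma>0$ on the wall, its energy tends to zero. For (8) with $\beta=1$, the equation between impacts is instead
$$
\ddot q=-\gamma(q)\dot q-z\nabla\gamma(q).
$$
The additional force grows with the action and expels the ball from the frictional region.

### A. Star-shaped friction

For suitable coefficients, this expulsion can be followed along every fast trajectory. A *gauge* is a positively homogeneous function $N$ of degree one that is smooth and positive away from the origin. We call $\{N\le1\}$ *strictly star-shaped*.

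Suppose that $G=\{N\le1\}\subset\operatorname{int}C$ and that $q\cdot\nabla h\ge0$ on $\partial C$. Let $\gamma=f(N)$, where $f$ is smooth, $f=0$ on $[0,1]$, and $f'>0$ on $(1,\infty)$. Assume that
$$
m(s)=sf'(s)/f(s)
$$
is nonincreasing on $(1,\infty)$. An example is $f(s)=e^{-1/(s-1)}$ for $s>1$. Put $\Lambda=\max_CN$ and $D=\max_C|q|$.

**Theorem 4 (Friction becomes a wall).** *Under these assumptions, let $L=\frac12|v|^2-\gamma(q)z$.*

1. *There is $E_*>0$ such that every trajectory on $[0,\infty)$ with $E_0\ge E_*$ satisfies*
$$
E_\infty\ge\kappa E_0,\qquad\kappa=4^{-1-1/m(\Lambda)}\Lambda^{-2}.
$$
2. *Suppose that $E_\infty>0$ and $t_j\to\infty$. Then a subsequence of $q(t_j+\cdot)$ converges locally uniformly to a trajectory of the frictionless billiard in $G$ with energy $E_\infty$, in the sense of Definition 2.*

Note that $\kappa$ does not change when $\gamma$ is multiplied by a positive constant.

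*Proof.* *Part 1.* Let $w=z/H$ and $A=q\cdot p/H$. By (2) and the sign of $q\cdot\nabla h$,
$$
\dot w=1-\gamma w=K/H\ge0,\qquad dA\le2\,dw-w\,q\cdot\nabla\gamma\,dt. \tag{12}
$$
Put $w_1=1/(2f(\Lambda))$. Over the times at which $w\le w_1$,
$$
\int\gamma\,dt\le\int_0^{w_1}\frac{f(\Lambda)\,dw}{1-f(\Lambda)w}=\log2 .
$$

Define $r(w)=\Lambda$ on $[w_1,2w_1]$ and $r(w)=f^{-1}(1/w)$ for $w\ge2w_1$. Since $\gamma w\le1$, we have $N(q)\le r(w)$. Therefore
$$
q\cdot\nabla\gamma=Nf'(N)\ge m(r(w))\,\gamma .
$$
For $w\ge w_1$, (12) now gives
$$
\gamma\,dt\le g(w)\,(2\,dw-dA),\qquad g(w)=\frac1{w\,m(r(w))}.
$$
The function $g$ is positive and decreasing. For $w>2w_1$ we have $dw/w=-m(r)\,dr/r$, so
$$
\int_{w_1}^\infty g\,dw=\frac{\log2}{m(\Lambda)}+\log\Lambda .
$$
Up to time $t$ we have $|A|\le D\sqrt{2/H(t)}$. Integration by parts therefore bounds $|\int g\,dA|$ by $2g(w_1)D\sqrt{2/H(t)}$. Adding these estimates gives, for all $t$,
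$$
\log\frac{E_0}{H(t)}=\int_0^t\gamma\,dt'\le\log\frac1{2\kappa}+2g(w_1)D\sqrt{\frac2{H(t)}} .
$$
If $H(t)=\kappa E_0$ at some time, then $\log2\le2g(w_1)D\sqrt{2/(\kappa E_0)}$. This is false for large $E_0$. Since $H$ is continuous in time, it stays above $\kappa E_0$.

*Part 2.* By Theorem 3, $\operatorname{dist}(q,G)\to0$. So the wall of $C$ is never met after some time, and from then on
$$
\dot p=-\gamma p-u\nabla N,\qquad u=zf'(N)\ge0,\qquad\gamma(q(t))\to0 .
$$
We have $\frac d{dt}(q\cdot p)=O(1)-uN$, and $N>1$ wherever $u>0$. Hence the integrals of $u$ over unit intervals are bounded.

The function $m$ tends to infinity as $s\downarrow1$, because it is monotone and $\log f\to-\infty$. Where $\gamma>0$ we have $\gamma z=uN/m(N)$. So the integrals of $\gamma z$ over unit intervals tend to zero.

By the theorems of Arzelà–Ascoli and Helly, along a subsequence the translates of $q$ converge locally uniformly and those of $p$ converge pointwise. The translates of $u\,dt$ converge weakly to a measure $\lambda\ge0$. The limit curve lies in $G$ and satisfies $\dot q=p$ and $dp=-\nabla N\,d\lambda$, with $\lambda$ supported where $q\in\partial G$. Finally, $K=H-\gamma z$ gives $\frac12|p|^2=E_\infty$ almost everywhere, and hence everywhere for the right-continuous representative of $p$. ∎

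## IV. Relation with symplectic embeddings

Theorem 2 uses only the top exterior power of $d\alpha$. The form itself gives a further restriction, which can be felt by exceptional trajectories. For a set $O\subset\mathbb R^{2n}$ and $E>0$, write
$$
O/E=\{(q,p/E):(q,p)\in O\}.
$$

**Theorem 5 (Retention or embedding).** *Let $L$ be dissipative and $0<E<E'$. Let $O\subset\operatorname{int}C\times\mathbb R^n$ be a nonempty open set with $\sup_OH_\infty<E$. Then at least one of the following holds.*

- *(a) There is a trajectory on $[0,\infty)$ with $z(0)=0$, $z\ge0$, and $E\le H\le E'$ at all times.*
- *(b) The set $O/E$ embeds symplectically into every neighbourhood of $\{q\in C,\ H_0\le E'\}/E'$.*

The passage map between two levels of $z$ need not be continuous or everywhere defined, so it cannot serve as the embedding. Instead, we add a small uniform friction and use the energy as time. We also replace the wall by a steep potential, as in [13], [14].

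*Proof.* Suppose that (b) fails for a neighbourhood $\mathcal N$. Let $U$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Set
$$
H^\varepsilon=H+\varepsilon z+\varepsilon^{-1}U(h(q)),\qquad
W_\varepsilon=\{q\in C_1,\ z\ge0,\ H^\varepsilon\le E'\}.
$$
Since $H\ge H_0$ for $z\ge0$, the set $W_\varepsilon$ is compact. On it, $p$ and $\varepsilon^{-1}U(h)$ are bounded independently of $\varepsilon$. In particular, $h\le\delta_\varepsilon$ on $W_\varepsilon$, where $\delta_\varepsilon\to0$. For small $\varepsilon$ we have $\delta_\varepsilon<1$ and
$$
\{h\le\delta_\varepsilon,\ H_0\le E'\}/E'\subset\mathcal N. \tag{13}
$$
Let $X^\varepsilon$ be the vector field (1) of $H^\varepsilon$.

*Step 1: long approximate trajectories.* For $z\ge0$ we have $H^\varepsilon_z\ge\varepsilon$. So above each point of $O$ there is exactly one $z>0$ with $H^\varepsilon=E$. It depends smoothly on the point, and
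$$
z\ge\big(E-\sup\nolimits_OH_\infty\big)/\varepsilon. \tag{14}
$$
Follow $X^\varepsilon$ backwards from these states. While the curve stays in $W_\varepsilon$, its energy is at least $Ee^{\varepsilon|t|}$. It therefore reaches $\{z=0\}$ or $\{H^\varepsilon=E'\}$ in finite time.

Assume that all these curves reach $\{H^\varepsilon=E'\}$ without meeting $\{z=0\}$. The passage map between the two energy levels is then smooth by transversality. It is injective because the energy is strictly monotone. It preserves $d\alpha^\varepsilon$, where $\alpha^\varepsilon=(p\,dq-dz)/H^\varepsilon$.

On the level $\{H^\varepsilon=s,\ z>0\}$, the projection to $(q,p)$ is an injective local diffeomorphism, and
$$
d\alpha^\varepsilon=d(p/s)\wedge dq .
$$
We thus obtain a symplectic embedding of $O/E$ into the left-hand side of (13). This contradicts the choice of $\mathcal N$.

Hence some curve meets $\{z=0\}$. Read forwards, it is an integral curve $(q^\varepsilon,p^\varepsilon,z^\varepsilon)\colon[0,T_\varepsilon]\to W_\varepsilon$ with $z^\varepsilon(0)=0$. Its energy $e^\varepsilon=H^\varepsilon$ lies in $[E,E']$. By (D3),
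$$
\dot z^\varepsilon=L-\varepsilon z^\varepsilon-\varepsilon^{-1}U(h)\le c \tag{15}
$$
with $c$ independent of $\varepsilon$. Together with (14), this gives $T_\varepsilon\to\infty$.

*Step 2: passage to the limit.* On each interval $[0,T]$, the curves lie in a compact set independent of $\varepsilon$. Put $u^\varepsilon=\varepsilon^{-1}U'(h(q^\varepsilon))\ge0$. Then
$$
\begin{gathered}
\dot q^\varepsilon=H_p,\qquad\dot e^\varepsilon=-(H_z+\varepsilon)e^\varepsilon,\\
\dot p^\varepsilon=-H_q-(H_z+\varepsilon)p^\varepsilon-u^\varepsilon\nabla h .
\end{gathered}\tag{16}
$$
Thus $\frac d{dt}(p^\varepsilon\cdot\nabla h)=O(1)-u^\varepsilon|\nabla h|^2$, and $\int_0^Tu^\varepsilon dt$ is bounded. Convexity of $U$ gives $\varepsilon^{-1}U(h)\le\delta_\varepsilon u^\varepsilon$. The penalty term therefore tends to zero in $L^1(0,T)$.

The functions $q^\varepsilon$, $z^\varepsilon$ and $e^\varepsilon$ are uniformly Lipschitz on $[0,T]$, and $p^\varepsilon$ has uniformly bounded variation. Along a diagonal subsequence, the first three converge locally uniformly to $q$, $z$ and $e$, and $p^\varepsilon$ converges pointwise to $p$. The measures $u^\varepsilon dt$ converge weakly to some $\lambda\ge0$.

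We have $q\in C$, and $\lambda$ vanishes near every time at which $h(q)<0$. Since the penalty tends to zero in $L^1$, we get $e=H(q,p,z)$ almost everywhere. This holds everywhere once $p$ is replaced by its right-continuous representative. Passing to the limit in (15) and (16) gives (2). Finally, $z(0)=0$, $z\ge0$ and $E\le e\le E'$, which is (a). ∎

## V. Optimally damped billiards

We now ask how well a Lagrangian with frictionless set containing $G$ can slow down all trajectories at once. Define
$$
\rho^*(G,C)=\inf_{L\in\mathcal L(G)}\ \sup\sqrt{E_\infty/E_0}\,.
$$
The supremum runs over all trajectories on $[0,\infty)$, in the sense of Definition 2, with $z(0)=0$ and $E_0>0$.

We use two facts about the Hofer–Zehnder capacity $c_{HZ}$.

- It is monotone under symplectic embeddings of open subsets of $\mathbb R^{2n}$, and it equals $A$ on the symplectic product of a disc of area $A$ with $\mathbb R^{2n-2}$ [17].
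- Artstein-Avidan, Karasev and Ostrover [18, Theorem 1.7] proved that $c_{HZ}(Y\times Y^\circ)=4$ for every centrally symmetric convex body $Y\subset\mathbb R^n_q$ with polar $Y^\circ\subset\mathbb R^n_p$.

By scaling, the second fact gives, for open Euclidean balls,
$$
c_{HZ}(B_a\times B_b)=4ab. \tag{17}
$$

**Theorem 6 (Optimal dissipation).** *Let $G\subset C$ be closed.*

1. *We have $\rho^*(G,C)\ge(|G|/|C|)^{1/n}$.*
2. *If $G$ contains a ball of radius $r$ and $C$ lies in a slab of width $2R$, then $\rho^*(G,C)\ge r/R$.*
3. *If $C$ is strictly star-shaped and $G\subset\rho C$ with $0<\rho<1$, then $\rho^*(G,C)\le\rho$.*

*In particular, $\rho^*(\rho C,C)=\rho$ for strictly star-shaped tables. If $C=-C$ is convex with inradius $R>r$, then*
$$
\rho^*(\overline B_r,C)=r/R .
$$

*Proof.* *Part 1.* Suppose that $E_\infty\le\rho^2E_0$ for all trajectories, with $0<\rho\le1$. By (10) and (11),
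$$
|G|/|C|\le\mathbb P_E(E_0>E/\rho^2)=\rho^n .
$$

*Part 2.* Let $L\in\mathcal L(G)$ and $0<\sigma<1$. Let $O$ be the product of the given open ball with $\{|p|<\sigma\sqrt{2E}\}$. Then $\sup_OH_\infty=\sigma^2E<E$, and (17) gives
$$
c_{HZ}(O/E)=4r\sigma\sqrt{2/E}.
$$
The target set in Theorem 5 is $C\times\overline B_{\sqrt{2/E'}}$. After a rigid motion, it lies in
$$
\{|q_1|\le R,\ |p_1|\le\sqrt{2/E'}\}.
$$
An open rectangle is symplectomorphic to a disc of the same area. So, for every $\delta>0$, the target has a neighbourhood of capacity at most $4R\sqrt{2/E'}+\delta$.

If $\sqrt{E/E'}<\sigma r/R$, alternative (b) is therefore impossible. Alternative (a) gives a trajectory with $E_\infty/E_0\ge E/E'$. Let $\sqrt{E/E'}\uparrow\sigma r/R$, and then let $\sigma\uparrow1$.

*Part 3.* We construct a friction that slowly confines the ball to smaller and smaller copies of the table. Let $N$ be the gauge of $C$, put $D=\max_C|q|$, and fix $\rho<\rho_1<\rho_2<1$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,\rho]$ and $\chi=1$ on $[\rho_1,\infty)$. For a large integer $k$, take
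$$
L=\tfrac12|v|^2-\gamma(q)z^2,\qquad\gamma=k^{-1}\chi(N)N^k .
$$
This Lagrangian belongs to $\mathcal L(G)$.

Consider any trajectory with $E_0>0$. From $\dot z=H-2\gamma z^2$ and $\dot H=-2\gamma zH$ we get $\frac d{dt}(z/H)=1$, so $z=tH$. Put $w=z^2/H=t^2H$ and $s=\log t$. Then $\gamma w=1-K/H\le1$, and
$$
\frac{d\log H}{ds}=-2\gamma w,\qquad\frac{d\log w}{ds}=2-2\gamma w\ge0. \tag{18}
$$

If $w$ is bounded, then $E_\infty=0$. Otherwise, choose times $t_1<t_2$ with $w(t_1)=2k$ and $w(t_2)=2k\rho_2^{-k}$. On the wall $\gamma=1/k$. Since $\gamma w\le1$, the trajectory does not touch the wall during $[t_1,t_2]$. On this interval $\frac d{dt}(p/H)=-w\nabla\gamma$.

We use the virial quantity $B=q\cdot p/(tH)$ (see [19] for virial identities in contact mechanics). On $[t_1,t_2]$ it satisfies
$$
|B|\le D\sqrt{2/w}\le\frac D{\sqrt k},\qquad
\frac{dB}{ds}=2(1-\gamma w)-w\,q\cdot\nabla\gamma-B .
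$$
Since $\chi'$ vanishes beyond $\rho_1$,
$$
w\,q\cdot\nabla\gamma=k\gamma w+\frac wk\chi'(N)N^{k+1}\le k\gamma w+2(\rho_1/\rho_2)^k\max\chi' .
$$
Put $\eta=D/\sqrt k+2(\rho_1/\rho_2)^k\max\chi'$, which tends to zero as $k\to\infty$. Then
$$
|B|\le\eta,\qquad\frac{dB}{ds}\ge2-\eta-(k+2)\gamma w. \tag{19}
$$

Let $\ell=\log\big(H(t_1)/H(t_2)\big)$ and $b=\log(1/\rho_2)$. By (18),
$$
2\int_{\log t_1}^{\log t_2}\gamma w\,ds=\ell,\qquad2\log(t_2/t_1)=\ell+kb .
$$
Integrating (19) gives $4\eta\ge(2-\eta)(\ell+kb)-(k+2)\ell$. Hence
$$
\log\frac{E_0}{E_\infty}\ge\ell\ge\frac{(2-\eta)kb-4\eta}{k+\eta}.
$$
The right-hand side does not depend on the trajectory, and it tends to $2b$ as $k\to\infty$. So $\rho^*(G,C)\le\rho_2$. Let $\rho_2\downarrow\rho$.

The first equality in the statement follows from parts 1 and 3. For the second, the ball $\overline B_R$ touches $\partial C$ at two opposite points, so $C$ lies in a slab of width $2R$. Also $\overline B_r\subset(r/R)C$. Parts 2 and 3 then apply. ∎

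**Example 1 (Elliptical billiard).** Take the elliptical table of [2], with semi-axes $a\le b$, and a concentric frictionless disc of radius $r<a$. Consider (8) with $\beta=2$ and any $\gamma\ge0$ vanishing exactly on the disc. By Theorem 3, the mean fraction of energy retained is $r^2/(ab)$, which tends to zero as the table becomes longer. By Theorem 6, the optimal worst-case fraction over all of $\mathcal L(\overline B_r)$ is $r^2/a^2$, for every $b\ge a$.

## VI. Conclusions and future work

For the Lagrangians of Definition 1, the complete dissipation seen in the billiard of [2] is impossible once the Lagrangian is independent of the action over an open set. The invariant measure gives a lower bound on the residual energy, and this bound is attained by all the billiards (8). Symplectic rigidity gives a further worst-case bound, which is optimal for concentric balls in centrally symmetric convex tables.

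The following questions remain open:

- What is $\rho^*(G,C)$ for general convex $G$ and $C$? In particular, when is the embedding obstruction of Theorem 5 the only one?
- Does part 2 of Theorem 6 hold if only regular trajectories are counted? The proofs of parts 1 and 3 apply to that version unchanged.
- Do variational integrators for the nonsmooth Herglotz principle obey a discrete form of the volume law?
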